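\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}

\title{Forward-Douglas--Rachford-Forward Can Diverge\\
When the Cocoercive Operator Comes Second}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the forward-Douglas--Rachford-forward method of Ryu and V\~u for a solvable inclusion $0\in Ax+Bx+Cx$, where $A$ and $B$ are maximal monotone and $C$ is monotone and $\mu$-Lipschitz. The method is known to converge weakly, under a bound on the step size $\gamma$, if the operator $B$ in its first resolvent is cocoercive. We first show that this bound is exact. Under the same bound, cocoercivity of $A$ makes the residual decrease to zero, and it gives weak convergence if $C$ is affine. We then show that cocoercivity of $A$ does not keep the iterates bounded. For every $\gamma\le1/\mu$ we construct an infinite-dimensional problem with a unique solution, with $A=0$ and $B$ the normal cone of a subspace, on which $\|x_n\|^2$ grows like $n^{(\gamma\mu)^4/256}$ from a suitable starting point. The fourth power is optimal: if $A$ is $\kappa$-cocoercive, $\gamma\le\kappa$, and the step size bound holds, then $\|x_n\|^2=O(n^{3(\gamma\mu)^4})$.
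\end{abstract}

\section{Introduction}
We study a splitting method for sums of two maximal monotone operators and one monotone Lipschitz operator. Ryu and V\~u \cite{RV} obtained it by merging Douglas--Rachford splitting \cite{LM} with Tseng's forward-backward-forward (FBF) splitting \cite{Tseng}, and named it forward-Douglas--Rachford-forward (FDRF). They showed that it can diverge, and that it converges for small steps when the operator in its first resolvent is cocoercive.

The two maximal monotone operators play the same role in the problem. It is therefore natural to expect that cocoercivity of the operator in the second resolvent works equally well. We prove several results that support this expectation. The residual decreases to zero, the method converges whenever the Lipschitz operator is affine, and the exact step size range for both statements is the range of \cite{RV}.

Our main result is that the expectation is false. For every step size, however small, the iterates can go to infinity at a polynomial rate. This happens even if the second operator is zero and the first only imposes a linear equality constraint. For admissible steps not exceeding the cocoercivity constant, we determine the worst-case growth exponent up to a universal factor.

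Section~\ref{s:problem} gives the setting and reviews related work, and Section~\ref{s:prelim} collects notation and identities. Section~\ref{s:upper} proves the positive results and the exactness of the step size range. Section~\ref{s:lower} constructs the divergent example. Section~\ref{s:comparison} relates it to neighboring methods.

\section{Problem Statement, Contribution, and Prior Work}
\label{s:problem}
On a real Hilbert space $\HH$, we seek $x$ with
\begin{equation}\label{e:prob}
0\in Ax+Bx+Cx.
\end{equation}
The standing assumptions are those of \cite{RV}:
\begin{gather}
A\text{ and }B\text{ are maximal monotone},\tag{A1}\\
C\colon\HH\to\HH\text{ is monotone and $\mu$-Lipschitz, with }\mu>0,\tag{A2}\\
\zer(A+B+C)\ne\varnothing.\tag{A3}
\end{gather}
Given $z_0\in\HH$ and $\gamma>0$, the method is
\begin{equation}\tag{FDRF}
\begin{cases}
x_{n+1}=J_{\gamma B}z_n\\
y_{n+1}=J_{\gamma A}(2x_{n+1}-z_n-\gamma Cx_{n+1})\\
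z_{n+1}=z_n+y_{n+1}-x_{n+1}-\gamma(Cy_{n+1}-Cx_{n+1}).
\end{cases}
\end{equation}
We call $\|x_n-y_n\|$ the residual. For a cocoercivity constant $\kappa>0$, set
\[
t:=\gamma\mu,\qquad q:=t^2\Big(1+\frac{\gamma}{2\kappa}\Big).
\]
By \cite[Theorem 4.1]{RV}, $(x_n)$ converges weakly to a solution in two cases:
\begin{itemize}
\item[(i)] $B$ is $\kappa$-cocoercive and $q<1$;
\item[(ii)] $B=N_V$ for a closed subspace $V$, $C=P_VCP_V$, and $t<1$.
\end{itemize}
The divergent example of \cite[Theorem 4.2]{RV} has $A=N_{\{0\}}$ and skew linear $B$ and $C$, so none of its operators is cocoercive.

We establish three limits on improving the convergence theorem. In (i), the condition $q<1$ cannot be relaxed (Theorem~\ref{t:sharp}). In (i), cocoercivity cannot be moved from $B$ to $A$, at any step size. In (ii), the condition $C=P_VCP_V$ cannot be dropped, even if $A=0$. A single example gives the last two statements (Theorem~\ref{t:div}), and Theorem~\ref{t:rate} bounds how much worse any such example can be.

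FDRF was extended to mismatched problems by Chouzenoux, Pesquet, and Rold\'an \cite{CPR}, who keep the cocoercive operator in the first resolvent. The reflected methods of \cite{RV,RT} solve \eqref{e:prob} without cocoercivity. Shehu \cite{Shehu} studies sharp step sizes for reflected methods with two operators. To our knowledge, FDRF with cocoercive $A$ has not been analyzed.

Several of our tools have precedents. For $A=B=0$, FDRF is the extragradient method, whose residual was shown to be nonincreasing by Gorbunov, Loizou, and Gidel \cite{GLG}; see also \cite[Corollary 2.3]{ULG}. Lemma~\ref{l:res} extends that fact. Goujaud, Dieuleveut, and Taylor \cite{GDT,GTD} build counterexamples by prescribing a cycle and fitting a function to it, in \cite{GTD} through the squared distance to a convex hull. A convex set generated by a curve in Hilbert space underlies Hundal's counterexample \cite{Hundal}. We apply these devices to an unbounded self-similar trajectory.

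\section{Preliminaries}
\label{s:prelim}
Our notation follows \cite{BC}. We write $J_A=(\Id+A)^{-1}$, and $N_K$ and $P_K$ for the normal cone and the projection of a nonempty closed convex set $K$. An operator $A\colon\HH\to\HH$ is $\kappa$-cocoercive if $\scal{x-y}{Ax-Ay}\ge\kappa\|Ax-Ay\|^2$ for all $x,y$. The zero operator is $\kappa$-cocoercive for every $\kappa$.

We use the following standard facts from \cite{BC}.
\begin{itemize}
\item The sum of a maximal monotone operator and a continuous monotone operator defined on all of $\HH$ is maximal monotone. A maximal monotone graph is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$.
\item (Opial's lemma.) If $\|x_n-x\|$ converges for every $x$ in a nonempty set $Z$, and all weak sequential cluster points of $(x_n)$ lie in $Z$, then $(x_n)$ converges weakly to a point of $Z$.
\item A point $\hat y\in K$ equals $P_Ky$ if and only if $\scal{y-\hat y}{\hat y-x}\ge0$ for all $x\in K$. The operator $\Id-P_K=\nabla\frac12\dist^2(\cdot,K)$ is $1$-cocoercive.
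\end{itemize}

Replacing $(A,B,C,\mu,\kappa)$ by $(\gamma A,\gamma B,\gamma C,t,\kappa/\gamma)$ and $\gamma$ by $1$ changes neither the iterates nor $t$ and $q$. \emph{In the rest of this section and in all proofs, we take $\gamma=1$.} Then $q-t^2=t^2/(2\kappa)$, and the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{e:young}
t^2\|p\|^2\le q\big(\|p-a\|^2+2\kappa\|a\|^2\big)\qquad(p,a\in\HH).
\end{equation}

Suppose $A$ is single-valued. For $n\ge1$ define
\begin{gather*}
a_n=Ay_n,\qquad b_n=z_{n-1}-x_n\in Bx_n,\qquad r_n=b_n+Cx_n,\\
d_n=x_n-y_n,\qquad p_n=x_{n+1}-y_n,\qquad e_n=Cx_{n+1}-Cy_n.
\end{gather*}
Note that $\|e_n\|\le t\|p_n\|$. We write $\Delta x_n=x_{n+1}-x_n$, and likewise for other sequences.

\begin{lemma}\label{l:id}
For $n\ge1$,
\begin{gather*}
d_n=a_n+r_n,\qquad z_n=x_n-a_n-Cy_n,\qquad \Delta r_n=e_n-p_n,\\
\Delta x_n=p_n-d_n,\qquad \Delta y_n=p_n-d_{n+1}.
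\end{gather*}
\end{lemma}
\begin{proof}
The second line of (FDRF) reads $y_n+a_n=x_n-r_n$, and the third reads $z_n=y_n+r_n-Cy_n$. These give the first two identities. Comparing with $z_n=x_{n+1}+r_{n+1}-Cx_{n+1}$ gives the third. The last two follow from the definitions.
\end{proof}

\section{Cocoercive $A$: The Residual Vanishes}
\label{s:upper}
For cocoercive $B$, the condition $q<1$ makes the distance from $z_n$ to any fixed point nonincreasing \cite{RV}. For cocoercive $A$, the same condition makes the residual nonincreasing.

\begin{lemma}\label{l:res}
Assume (A1) and (A2), and let $A$ be $\kappa$-cocoercive. With $c_1:=t^2(1-q)/q$, we have for $n\ge1$
\[
\|x_{n+1}-y_{n+1}\|^2\le\|x_n-y_n\|^2-c_1\|x_{n+1}-y_n\|^2.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{l:id}, monotonicity of $B+C$, and cocoercivity of $A$,
\[
\scal{\Delta r_n}{p_n-d_n}\ge0,\qquad \scal{\Delta a_n}{p_n-d_{n+1}}\ge\kappa\|\Delta a_n\|^2.
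\]
Since $\Delta d_n=\Delta r_n+\Delta a_n$ and $\Delta r_n+p_n=e_n$, it follows that
\begin{align*}
\|d_{n+1}\|^2-\|d_n\|^2
&=2\scal{\Delta r_n}{d_n}+2\scal{\Delta a_n}{d_{n+1}}+\|\Delta r_n\|^2-\|\Delta a_n\|^2\\
&\le2\scal{\Delta r_n+\Delta a_n}{p_n}+\|\Delta r_n\|^2-(1+2\kappa)\|\Delta a_n\|^2\\
&=\|e_n\|^2-\|p_n-\Delta a_n\|^2-2\kappa\|\Delta a_n\|^2.
\end{align*}
By \eqref{e:young}, the last expression is at most $(t^2-t^2/q)\|p_n\|^2$.
\end{proof}

\begin{theorem}\label{t:rate}
Assume (A1)--(A3), let $A$ be $\kappa$-cocoercive, and let $q<1$. Set
\[
\beta:=\frac{t^2q}{t^2+(1-q)^2}<1.
\]
Then the residual is nonincreasing, and for every $\theta\in\left]\beta,1\right[$,
\[
\|x_n\|^2=O(n^{\theta}),\qquad \|x_n-y_n\|^2=O(n^{\theta-1}).
\]
\end{theorem}
\begin{proof}
Fix a solution $x_\star$. Translate the arguments of the three operators by $x_\star$, and subtract $Ax_\star$, $-Ax_\star-Cx_\star$, and $Cx_\star$ from the values of $A$, $B$, and $C$, respectively. This translates $x_n$ and $y_n$ by $x_\star$ and $z_n$ by $x_\star-Ax_\star-Cx_\star$. So we may assume $x_\star=0$, $A0=C0=0$, and $0\in B0$.

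We then have $\scal{x_n}{r_n}\ge0$ and $\scal{y_n}{a_n}\ge\kappa\|a_n\|^2$, hence
\begin{equation}\label{e:star}
\scal{x_n}{d_n}\ge\scal{x_n}{a_n}\ge\kappa\|a_n\|^2+\scal{d_n}{a_n}.
\end{equation}
The sequences $(d_n)$ and $(p_n)$ are bounded by Lemma~\ref{l:res}. Thus \eqref{e:star} shows that $\|a_n\|$, and with it $\|r_n\|$, is $O(1+\|x_n\|^{1/2})$. Consequently
\[
W_n:=\|x_n-a_n\|^2+2\kappa\|a_n\|^2-2\scal{r_n}{Cx_n}+\|d_n\|^2
\]
satisfies
\begin{equation}\label{e:W}
W_n=\|x_n\|^2+O(1+\|x_n\|^{3/2}).
\end{equation}

We now estimate $\Delta W_n$. Put $f=b_{n+1}+Cy_n=d_{n+1}-e_n-a_{n+1}$. Lemma~\ref{l:id} gives $x_n-a_n=x_{n+1}+f$, and monotonicity of $B$ and $C$ gives $\scal{x_{n+1}}{f}\ge\scal{p_n}{Cy_n}$. Using \eqref{e:star} at index $n+1$, we get
\begin{align}
&\|x_{n+1}-a_{n+1}\|^2-\|x_n-a_n\|^2\notag\\
&\quad=-2\scal{x_{n+1}}{a_{n+1}+f}+\|a_{n+1}\|^2-\|f\|^2\notag\\
&\quad\le-2\kappa\|a_{n+1}\|^2-\|d_{n+1}-e_n\|^2-2\scal{e_n}{a_{n+1}}-2\scal{p_n}{Cy_n}.\label{e:1}
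\end{align}
The last term is summed by parts. With $k_n=Cx_{n+1}-Cx_n$, the identity $p_n=e_n-\Delta r_n$ yields
\begin{equation}\label{e:2}
-\scal{p_n}{Cy_n}=\Delta\scal{r_n}{Cx_n}-\scal{r_n}{k_n}-\scal{e_n}{\Delta r_n+Cy_n}.
\end{equation}
Monotonicity of $B$ and $t<1$ give $\scal{\Delta x_n}{k_n}\le\scal{\Delta x_n}{\Delta r_n}\le2\|p_n\|\|\Delta x_n\|$. Since $-r_n=a_n+\Delta x_n-p_n$ and $\|k_n\|\le t\|\Delta x_n\|$, Young's inequality gives
\begin{equation}\label{e:3}
-2\scal{r_n}{k_n}\le2\kappa\|a_n\|^2+(q-t^2)\|\Delta x_n\|^2+6\|p_n\|\|\Delta x_n\|.
\end{equation}
Combine \eqref{e:1}--\eqref{e:3} and use $a_{n+1}+\Delta r_n=d_{n+1}-r_n$ to obtain
\[
\Delta W_n\le-\|d_n\|^2+(q-t^2)\|\Delta x_n\|^2+6\|p_n\|\|\Delta x_n\|+2\scal{e_n}{r_n-Cy_n}.
\]
Recall that $\Delta x_n=p_n-d_n$, and note that $\|Cy_n\|\le t\|x_n\|+t\|d_n\|$. With $c_2:=1-q+t^2$ and a constant $M$ independent of $n$, we conclude that
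\begin{equation}\label{e:4}
\Delta W_n\le-c_2\|d_n\|^2+2\|p_n\|\Lambda_n,\qquad
\Lambda_n:=t^2\|x_n\|+M(1+\|x_n\|^{1/2}).
\end{equation}

Set $\omega=c_2/(1-\theta)$ and $\lambda=(\theta\omega c_1)^{1/2}$. Because $\beta/(1-\beta)=t^4/(c_1c_2)$ and $\theta>\beta$, we have $\lambda>t^2$. By \eqref{e:W}, there is therefore a constant $M'$ such that $U_n:=W_n+M'$ satisfies $\Lambda_n^2\le\lambda^2U_n$ for all $n$. Young's inequality and Lemma~\ref{l:res} now give
\[
2\|p_n\|\Lambda_n\le\frac\theta nU_n+\frac{n\lambda^2}{\theta}\|p_n\|^2
\le\frac\theta nU_n+\omega n\big(\|d_n\|^2-\|d_{n+1}\|^2\big).
\]
Let $\Phi_n=U_n+\omega n\|d_n\|^2$. From \eqref{e:4} and $\|d_{n+1}\|\le\|d_n\|$,
\[
\Phi_{n+1}\le\Big(1+\frac\theta n\Big)U_n+(\omega n+\omega-c_2)\|d_n\|^2=\Big(1+\frac\theta n\Big)\Phi_n.
\]
Hence $\Phi_n=O(n^\theta)$. Both estimates follow, since $t^4\|x_n\|^2\le\lambda^2U_n$.
\end{proof}

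In two situations the iterates themselves converge.

\begin{theorem}\label{t:conv}
Let the assumptions of Theorem~\ref{t:rate} hold.
\begin{itemize}
\item[(a)] If $C$ is affine, then $(x_n)$ converges weakly to a solution and $\|x_n-y_n\|^2=o(1/n)$.
\item[(b)] If $\dim\HH<\infty$ and the solution is unique, then $(x_n)$ converges to it.
\end{itemize}
\end{theorem}
\begin{proof}
The operator $A+B+C$ is maximal monotone. Since $A$ is Lipschitz, Theorem~\ref{t:rate} gives
\[
(A+B+C)x_n\ni v_n:=d_n+Ax_n-Ay_n\to0.
\]
So all weak sequential cluster points of $(x_n)$ are solutions. Move an arbitrary solution $x_\star$ to the origin as before.

(a) Now $C$ is linear with $\|C\|<1$. Put $\sigma_n=(\Id-C)^{-1}r_n$ and $w_n=(\Id-C)^{-1}z_{n-1}=x_n+\sigma_n$. Then $w_{n+1}=w_n-d_n$ and $d_n-a_n-\sigma_n=-C\sigma_n$. By \eqref{e:star} and \eqref{e:young},
\begin{align*}
\|w_{n+1}\|^2-\|w_n\|^2&\le-2\kappa\|a_n\|^2-2\scal{a_n+\sigma_n}{d_n}+\|d_n\|^2\\
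&=\|C\sigma_n\|^2-\|a_n+\sigma_n\|^2-2\kappa\|a_n\|^2\\
&\le-(1-q)\big(\|a_n+\sigma_n\|^2+2\kappa\|a_n\|^2\big).
\end{align*}
Thus $\|w_n\|$ converges, and $(a_n)$, $(\sigma_n)$, and $(d_n)$ are square summable. In particular $\|x_n-x_\star\|$ converges, and Opial's lemma applies. The sequence $\|d_n\|^2$ is summable and nonincreasing, hence $o(1/n)$.

(b) It suffices to show that $(x_n)$ is bounded. Otherwise, along a subsequence, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to u\ne0$. Let $v\in(A+B+C)x$. Dividing $\scal{v_n-v}{x_n-x}\ge0$ by $\|x_n\|$ and passing to the limit gives $\scal vu\le0$. Since $\scal vx\ge0$, we get $\scal{v}{x-u}\ge0$. By maximality, $u$ is a second solution, a contradiction.
\end{proof}

The condition $q<1$ is exact in these two theorems and in case (i) of \cite[Theorem 4.1]{RV}.

\begin{theorem}\label{t:sharp}
Let $\gamma,\mu,\kappa>0$ satisfy $q\ge1$. There are linear operators on $\RR^2$ satisfying (A1)--(A3), with a unique solution and with $B$ $\kappa$-cocoercive, such that for every $z_0\ne0$ the residual is a positive constant and $(x_n)$ does not converge. The same holds with $A$, rather than $B$, $\kappa$-cocoercive.
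\end{theorem}
\begin{proof}
Let $\nu=(1+1/(2\kappa))^{-1/2}$, so that $\nu\le t$ and $\nu<1$. Identify $\RR^2$ with $\mathbb C$ and let the operators be the multiplications by
\[
A=-i\,\frac{2+\nu^2}{\nu},\qquad B=\frac{2i(1-\nu^2)}{\nu(3+i\nu)},\qquad C=i\nu.
\]
Then $A$ and $C$ are skew, and $B$ is $\kappa$-cocoercive because $\operatorname{Re}(1/B)=\nu^2/(2-2\nu^2)=\kappa$. One iteration multiplies $z_n$ by
\[
T=1-\frac{(1-C)(A+B+C)}{(1+A)(1+B)}.
\]
Starting from $z_0=3+i(2-\nu^2)/\nu$, substitution gives
\[
x_1=3+i\nu,\qquad y_1=1+i\nu,\qquad z_1=1+i(2+\nu^2)/\nu.
\]
As $|z_1|=|z_0|$ and $z_1\ne z_0$, we have $|T|=1$ and $T\ne1$. In particular $A+B+C\ne0$, and the first claim follows. The second follows because $T$ is symmetric in $A$ and $B$.
\end{proof}

\section{Cocoercive $A$: The Iterates Can Escape}
\label{s:lower}
By Theorem~\ref{t:conv}, a divergent example with $q<1$ and a unique solution needs a nonlinear $C$ and infinitely many dimensions. We build one around a curve of Gaussians.

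Fix $\delta\in\left]0,1/256\right]$ and $\alpha\in[1,5/4]$. Let $E$ be the space of complex functions on $\RR$ that are square integrable for the weight $|\xi|^{2\delta-1}$. It is a separable real Hilbert space with
\[
\scal uv=\operatorname{Re}\int_\RR u(\xi)\overline{v(\xi)}\,|\xi|^{2\delta-1}\,d\xi.
\]
For real $\tau\ge1$ define
\[
\varphi_\tau(\xi)=\tau^\delta\exp(-i\tau\xi-\alpha\tau\xi^2/2),\qquad
\eps_\tau=\Gamma(1+\delta)\,\alpha^{-1-\delta}\tau^{\delta-2}.
\]
For $j\ge0$ we have
\begin{equation}\label{e:mom}
\big\||\xi|^j\varphi_\tau\big\|^2=\Gamma(j+\delta)\,\alpha^{-j-\delta}\tau^{\delta-j}.
\end{equation}
In particular, $X_n:=\xi^2\varphi_n$ and $Y_n:=\varphi_n/n$ satisfy
\begin{equation}\label{e:gram}
\|X_n\|^2=\frac{1+\delta}{\alpha}\,\eps_n,\qquad \scal{X_n}{Y_n}=\eps_n,\qquad \|Y_n\|^2=\frac\alpha\delta\,\eps_n.
\end{equation}
Although $\|\varphi_n\|\to\infty$, each $\varphi_n$ with large $n$ is separated from all the others by a hyperplane, with the following margin.

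\begin{lemma}\label{l:curve}
There is $c>0$ such that, for all sufficiently large integers $n$ and all integers $m\ge1$,
\[
\scal{\xi^2\varphi_{n+1/2}}{\varphi_n-\varphi_m}\ge c\,\eps_n\min\{(m-n)^2,n\}.
\]
\end{lemma}
\begin{proof}
Put $\tau=n+1/2$, $k=m-n$, and $j=m-\tau=k-1/2$. Rescaling the integration variable gives $\scal{\xi^2\varphi_\tau}{\varphi_m}=\tau\eps_\tau\Psi(j)$, where
\[
\Psi(j)=H(j/\tau)\,\chi\bigg(\frac{j}{\sqrt{\alpha(\tau+j/2)}}\bigg),\qquad
H(x)=\frac{(1+x)^\delta}{(1+x/2)^{1+\delta}},
\]
and $\chi$ is the characteristic function of the even probability density $|\xi|^{1+2\delta}e^{-\xi^2}/\Gamma(1+\delta)$. Thus $\chi(x)<1$ for $x\ne0$, $\chi$ vanishes at infinity, and $\chi(x)=1-(1+\delta)x^2/2+o(x^2)$ as $x\to0$. Also $H(0)=1$, $H'(0)=-(1-\delta)/2$, and $0<H(x)\le(1+x/2)^{\delta-1}\le2$ for $x>-1$.

Since $\tau\eps_\tau\sim n\eps_n$, it suffices to prove that
\[
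Q:=\frac{n\,\big(\Psi(-1/2)-\Psi(j)\big)}{\min\{k^2,n\}}
\]
has a positive lower limit along every sequence of pairs $(n,m)$ with $n\to\infty$ and $k\ne0$. We may assume $k/\sqrt n\to\ell\in[-\infty,\infty]$. Note that $\Psi(-1/2)\to1$.

If $\ell=\pm\infty$, the argument of $\chi$ tends to infinity in absolute value, so $Q\to1$. If $\ell$ is finite and nonzero, then $Q\to(1-\chi(\ell/\sqrt\alpha))/\min\{\ell^2,1\}>0$. Finally, let $\ell=0$ and put $\nu=(1+\delta)/\alpha$. As $|j|\ge1/2$, Taylor expansion gives
\[
\Psi(j)=1-\frac{(1-\delta)j+\nu j^2}{2n}+o(j^2/n),
\]
and the same holds with $-1/2$ in place of $j$. Hence
\[
Q=\frac{\nu k^2+(1-\delta-\nu)k}{2k^2}+o(1)\ge\frac3{10}+o(1),
\]
because $\nu\ge4/5$ and $|1-\delta-\nu|\le1/5$.
\end{proof}

\begin{theorem}\label{t:div}
Let $\gamma,\mu>0$ and $\delta=\min\{\gamma\mu,1\}^4/256$. There exist a separable Hilbert space $\HH$, a closed subspace $V$, a monotone $\mu$-Lipschitz operator $C\colon\HH\to\HH$, and $z_0\in\HH$ with the following property. For $A=0$ and $B=N_V$, we have $\zer(A+B+C)=\{0\}$, and the FDRF iterates satisfy
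\[
\|x_n\|^2\sim c'n^{\delta},\qquad \|x_n-y_n\|^2\sim c''n^{\delta-1}
\]
for some $c',c''>0$.
\end{theorem}
\begin{proof}
Decreasing $\mu$ if necessary, assume $t\le1$. Set
\[
\eta=\frac t4,\qquad s=\frac t3,\qquad \rho=\frac{1+\eta}{1+s^2},\qquad \alpha=2\rho-1.
\]
Then $\delta=\eta^4$. Also $1\le\rho\le9/8$, the second inequality being equivalent to $(t-1)^2\ge0$. So $\alpha\in[1,5/4]$, as required above.

Let $\HH=E\times E$ and $V=E\times\{0\}$. Let $F\colon E\to E$ be multiplication by $if(\xi)$, where $f(\xi)$ is the projection of $\xi$ onto $[-t/6,t/6]$. The operator $F$ is skew and injective, and
\[
S(v,w):=(Fv-sw,\ sv)
\]
is skew with $\|S\|\le t/6+t/3=t/2$. We take
\begin{equation}\label{e:C}
C=S+2\eta(\Id-P_K)
\end{equation}
for a closed convex set $K\ni0$ to be chosen. Any such $C$ is monotone and $t$-Lipschitz, and $0$ solves \eqref{e:prob}. If $x=(u,0)$ is any solution, then $Cx\perp V$, so $0=\scal{Cx}{x}\ge2\eta\|x-P_Kx\|^2$. Thus $Cx=(Fu,su)$, which forces $Fu=0$ and $u=0$. The solution is therefore unique.

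\emph{Step 1: the trajectory.} For $n\ge1$ define elements of $E$ by
\begin{align*}
u_n&=(\Id-F)^{-1}\varphi_n,& \pi_n&=\varphi_n-u_{n+1},& g_n&=\eta\,\xi^2\varphi_{n+1/2},\\
w_n&=s^{-1}(g_n-\pi_n-F^2u_n),& h_n&=w_{n+1}-s\pi_n,
\end{align*}
and set
\[
x_n=(u_n,0),\qquad y_n=(\varphi_n,w_n),\qquad G_n=(g_n,h_n).
\]
We will choose $N$ and $K$ so that
\begin{equation}\label{e:interp}
Cx_{n+1}=Sx_{n+1},\qquad Cy_n=Sy_n+G_n\qquad(n\ge N).
\end{equation}
Suppose this is done, and put $z_n=x_n-Cy_n$ for $n\ge N$. Since $u_n-F\varphi_n=\varphi_n+F^2u_n$, the definition of $w_n$ gives
\[
z_n=(u_n-F\varphi_n+sw_n-g_n,\ -s\varphi_n-h_n)=(u_{n+1},\ -s\varphi_n-h_n).
\]
Therefore $P_Vz_n=x_{n+1}$, and
\begin{gather*}
2x_{n+1}-z_n-Cx_{n+1}=\big((\Id-F)u_{n+1},\ s\pi_n+h_n\big)=y_{n+1},\\
z_n+y_{n+1}-x_{n+1}-Cy_{n+1}+Cx_{n+1}=x_{n+1}-Cy_{n+1}=z_{n+1}.
\end{gather*}
These are the three lines of (FDRF), started from $z_N$.

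\emph{Step 2: asymptotics.} Write $\approx$ for equality up to an error of norm $o(\sqrt{\eps_n})$. By \eqref{e:mom}, this covers every error bounded pointwise by a constant times $(|\xi|^3+n^{-3/2})|\varphi_n|$. Uniformly in $\xi\in\RR$ and $n\ge1$,
\[
\frac{u_{n+1}}{\varphi_n}=\Big(1+\frac1n\Big)^\delta\,\frac{e^{-i\xi-\alpha\xi^2/2}}{1-if(\xi)}
=1-\rho\xi^2+\frac\delta n+O(|\xi|^3+n^{-3/2}).
\]
For $|\xi|\le t/6$ this is a Taylor expansion, using $(1+\alpha)/2=\rho$. For $|\xi|>t/6$ it holds because the left side is bounded. In the same way, $-F^2u_n/\varphi_n=\xi^2+O(|\xi|^3)$, and both $\varphi_{n+1/2}/\varphi_n$ and $\varphi_{n+1}/\varphi_n$ are $1+O(|\xi|+1/n)$.

It follows that $X_{n+1}\approx X_n$, $Y_{n+1}\approx Y_n$, and $-F^2u_n\approx X_n$. Using $1+\eta-\rho=s^2\rho$, we obtain in turn
\begin{equation}\label{e:asym}
\begin{aligned}
\pi_n&\approx\rho X_n-\delta Y_n,& g_n&\approx\eta X_n,\\
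w_n&\approx s\rho X_n+\frac\delta sY_n,\qquad& h_n&\approx\frac{\delta(1+s^2)}{s}Y_n.
\end{aligned}
\end{equation}

Put $\hat y_n=y_n-G_n/(2\eta)$; this will be $P_Ky_n$. We have
\[
\scal{G_n}{\hat y_n-x_{n+1}}=\Big(\scal{g_n}{\pi_n}-\frac{\|g_n\|^2}{2\eta}\Big)+\scal{h_n}{w_n}-\frac{\|h_n\|^2}{2\eta}.
\]
Divide by $\eps_n$ and use \eqref{e:gram} and \eqref{e:asym}. The bracket tends to $\eta(1-\delta)/2$, and the middle term has a positive limit. For the last term,
\[
\frac{\|h_n\|^2}{2\eta\,\eps_n}\to\frac{\alpha\delta(1+s^2)^2}{2\eta s^2}
=\frac\eta2\cdot\frac9{16}\,\alpha(1+s^2)^2\le\frac\eta2\cdot\frac{125}{144}.
\]
Since $1-\delta>125/144$, we conclude that
\begin{equation}\label{e:margin}
\lim_{n\to\infty}\eps_n^{-1}\scal{G_n}{\hat y_n-x_{n+1}}>0.
\end{equation}

\emph{Step 3: the set $K$.} We claim that, for $N$ large enough and all $n,m\ge N$,
\begin{equation}\label{e:sep}
\scal{G_n}{\hat y_n}\ge0,\qquad \scal{G_n}{\hat y_n-\hat y_m}\ge0,\qquad \scal{G_n}{\hat y_n-x_{m+1}}\ge0.
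\end{equation}
Write $\hat y_m=(\varphi_m,0)+R_m$ and $x_{m+1}=(\varphi_m,0)+R'_m$, so that
\[
R_m=(0,w_m)-G_m/(2\eta),\qquad R'_m=(-\pi_m,0).
\]
By \eqref{e:asym}, there is $M$ such that $G_m$, $R_m$, and $R'_m$ have norm at most $M\sqrt{\eps_m}$ for all $m\ge1$. Moreover $R_{n+k}\approx R_n$ and $R'_{n+k}\approx R'_n$ for each fixed integer $k$.

The first quantity in \eqref{e:sep} is $n\scal{g_n}{Y_n}+O(\eps_n)\sim\eta n\eps_n$, which is eventually positive. The other two are
\[
D+\scal{G_n}{R_n-R_m}\qquad\text{and}\qquad D+\scal{G_n}{R_n-R'_m},
\]
where $D=\scal{g_n}{\varphi_n-\varphi_m}$. Lemma~\ref{l:curve} gives $D\ge\eta c\,\eps_n\min\{(m-n)^2,n\}$ once $N$ is large. Each of the two terms added to $D$ is bounded in absolute value by
\[
\Xi:=M^2\eps_n\big(1+(n/m)^{1-\delta/2}\big).
\]
Fix an integer $k_0\ge2$ with $\eta ck_0^2\ge3M^2$, and require $N\ge k_0^2$. There are three cases.
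\begin{itemize}
\item If $m<n/2$, then $(m-n)^2\ge n$, and $\Xi\le2M^2\eps_n n/N\le\eta c\,n\eps_n\le D$.
\item If $m\ge n/2$ and $|m-n|\ge k_0$, then $\Xi\le3M^2\eps_n\le\eta ck_0^2\eps_n\le D$.
\item If $|m-n|<k_0$, then $R_m\approx R_n$ and $R'_m\approx R'_n$, uniformly in the finitely many values of $m-n$. The second quantity in \eqref{e:sep} is zero for $m=n$ and at least $(\eta c-o(1))\eps_n$ otherwise. The third is at least $\scal{G_n}{\hat y_n-x_{n+1}}-o(\eps_n)$, which is eventually positive by \eqref{e:margin}.
\end{itemize}
This proves \eqref{e:sep}.

Let $K$ be the closed convex hull of $0$ and of all $\hat y_m$ and $x_{m+1}$ with $m\ge N$. By \eqref{e:sep}, $\scal{y_n-\hat y_n}{\hat y_n-x}\ge0$ for all $x\in K$ and $n\ge N$. Hence $P_Ky_n=\hat y_n$. Also $P_Kx_{n+1}=x_{n+1}$, so the operator \eqref{e:C} satisfies \eqref{e:interp}.

\emph{Step 4: the rates.} We have $Fu_n=(i\xi+O(\xi^2))\varphi_n$, so $\|Fu_n\|^2\sim n\eps_n$ by \eqref{e:mom}. Since $u_n=\varphi_n+Fu_n$ and $x_n-y_n=(Fu_n,-w_n)$,
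\[
\|x_n\|^2\sim\Gamma(\delta)\alpha^{-\delta}n^\delta,\qquad
\|x_n-y_n\|^2\sim\Gamma(1+\delta)\alpha^{-1-\delta}n^{\delta-1}.
\]
Renumbering so that $z_N$ becomes $z_0$ does not affect these asymptotics.
\end{proof}

Informally, at time $n$ the method is damping the frequencies $|\xi|$ of order $n^{-1/2}$, which carry a fraction of order $\delta$ of $\|x_n\|^2$. Their rotation places $y_n$ slightly outside $K$. The projection turns this overshoot into a push along $V^\perp$, and $S$ returns the push to $V$ as a factor of about $1+\delta/n$ on all frequencies. The gain on the slow frequencies exceeds the loss on the fast ones.

Let $\beta_\star(\gamma,\mu,\kappa)$ be the supremum of $\limsup_n\log(1+\|x_n\|^2)/\log n$ over all Hilbert spaces, all triples satisfying (A1)--(A3) with $A$ $\kappa$-cocoercive, and all starting points.

\begin{corollary}\label{c:exp}
If $\gamma\le\kappa$ and $q<1$, then
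\[
\frac{1}{256}(\gamma\mu)^4\le\beta_\star(\gamma,\mu,\kappa)\le\frac{27}{10}(\gamma\mu)^4.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{t:div} gives the lower bound, as $t<1$. From $\gamma\le\kappa$ we get $q\le3t^2/2$, so $t^2+(1-q)^2\ge2q/3+(1-q)^2\ge5/9$. Theorem~\ref{t:rate} then gives $\beta_\star\le\beta\le\frac32\cdot\frac95\,t^4$.
\end{proof}

The corollary covers the range $\gamma<\min\{\kappa,\mu^{-1}\sqrt{2/3}\}$ singled out in \cite{RV}. We record two further consequences of the construction, in the normalization $\gamma=1$.

First, the divergence occurs for smooth convex-concave problems with bilinear coupling. Consider
\[
\min_{x\in V}\max_{x'\in V}\ \eta\dist^2(x,K)+\scal{x}{Sx'}-\eta\dist^2(x',K).
\]
With $G=2\eta(\Id-P_K)$, its saddle operator is $(x,x')\mapsto(Gx+Sx',Gx'+Sx)$. This operator is monotone and $t$-Lipschitz, and it maps $(x,x)$ to $(Cx,Cx)$. So FDRF with $A=0$ and $B=N_{V\times V}$, started at $(z_0,z_0)$, generates the unbounded sequence $(x_n,x_n)$.

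Second, no dimension-free bound survives in finite dimensions. Given $m$, let $E_m\subset E$ be the real span of the components of $z_0$ and of $x_n,y_n,Cx_n,Cy_n$ for $1\le n\le m$. On $E_m\times E_m$, use the subspace $E_m\times\{0\}$ and the operator $P_{E_m\times E_m}C$. This problem has dimension $O(m)$, satisfies (A1)--(A3), has the fixed point $z=0$, and has the same first $m$ iterates. Hence neither $\|x_n\|\le M\|z_0\|$ nor $\min_{k\le n}\|x_k-y_k\|\le M\|z_0\|/\sqrt n$ holds on these problems with $M$ independent of the dimension.

\section{Comparison with Other Methods}
\label{s:comparison}
For $A=0$, Lemma~\ref{l:id} lets us write FDRF, with the step size restored, as
\begin{equation}\label{e:eg}
\begin{cases}
y_n=x_n-\gamma(b_n+Cx_n)\\
x_{n+1}=J_{\gamma B}(x_n-\gamma Cy_n)\\
b_{n+1}=\gamma^{-1}(x_n-x_{n+1})-Cy_n.
\end{cases}
\end{equation}
Several convergent methods are close to this recursion.

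\paragraph{Tseng.}
Exchanging $A=0$ and $B$ turns \eqref{e:eg} into FBF \cite{Tseng}. It has the same cost per iteration and converges weakly for $\gamma<1/\mu$. For these step sizes, the order of the two resolvents alone decides between convergence and divergence in Theorem~\ref{t:div}.

\paragraph{Korpelevich.}
The extragradient method replaces the first line of \eqref{e:eg} by $y_n=J_{\gamma B}(x_n-\gamma Cx_n)$, at the price of a second resolvent. It converges weakly for $B=N_V$ and $\gamma<1/\mu$. Upadhyaya, Latafat, and Giselsson \cite{ULG} show that it can fail for a general maximal monotone $B$. The recursion \eqref{e:eg} fails already for a subspace constraint.

\paragraph{Cai--Oikonomou--Zheng.}
The composite fast extragradient method \cite{COZ}, in the monotone case, is \eqref{e:eg} with a pull of weight $1/(n+1)$ toward the starting point. For $\gamma<1/\mu$ it has a dimension-free $O(1/n)$ residual bound. Our example shows that without this anchor there is neither a dimension-free bound on the iterates nor a dimension-free $O(1/\sqrt n)$ residual bound.

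\section{Conclusions}
The step size condition of Ryu and V\~u is exact for cocoercive $B$. For cocoercive $A$, it is exactly the condition under which the residual always vanishes. In the second case, however, no step size chosen from $\mu$ and $\kappa$ guarantees bounded iterates in Hilbert space. For $\gamma\le\kappa$ and $q<1$, the worst-case growth exponent is of order $(\gamma\mu)^4$. A cocoercive operator should therefore be placed in the first resolvent.

We have not determined the constant in Corollary~\ref{c:exp}, or the order of the exponent when $\gamma$ is much larger than $\kappa$. We also do not know whether uniqueness can be dropped from Theorem~\ref{t:conv}(b).

\begin{thebibliography}{99}
\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
\bibitem{COZ} Cai, Y., Oikonomou, A., Zheng, W.: Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. arXiv:2206.05248
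\bibitem{CPR} Chouzenoux, E., Pesquet, J.-C., Rold\'an, F.: Solution of mismatched monotone+Lipschitz inclusion problems. arXiv:2310.06402
\bibitem{GLG} Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. AISTATS (2022)
\bibitem{GDT} Goujaud, B., Dieuleveut, A., Taylor, A.: Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503
\bibitem{GTD} Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
\bibitem{Hundal} Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35--61 (2004)
\bibitem{LM} Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964--979 (1979)
\bibitem{RT} Rieger, J., Tam, M.K.: Backward-forward-reflected-backward splitting for three operator monotone inclusions. Appl. Math. Comput. 381 (2020)
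\bibitem{RV} Ryu, E.K., V\~u, B.C.: Finding the forward-Douglas--Rachford-forward method. J. Optim. Theory Appl. 184 (2020). arXiv:1909.09747
\bibitem{Shehu} Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373
\bibitem{Tseng} Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. 38, 431--446 (2000)
\bibitem{ULG} Upadhyaya, M., Latafat, P., Giselsson, P.: A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119
\end{thebibliography}
\end{document}
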